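\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Cost of a Regularizer for Proximal AdaGrad\\ with General Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal adaptive methods build their preconditioner from the gradient of the loss alone. At a regularized solution this gradient is usually nonzero, so the \textsc{AdaGrad} preconditioner keeps growing even without noise. A recent one-dimensional example shows that this can destroy adaptivity to smoothness. We determine when it does. For every continuous convex regularizer on a compact convex domain, and for scalar, diagonal, block, one-sided Kronecker and full-matrix preconditioners, one explicit geometric quantity gives the worst-case cumulative error on smooth convex losses, up to a logarithmic factor and an additive constant. The threshold for the $1/T$ rate is quartic growth of the regularizer in the metric of the preconditioner. In particular, unmodified \emph{full-matrix} \textsc{AdaGrad} adapts to H\"older smoothness and to noise on \emph{every} compact convex constraint set, with no logarithmic loss, and no other member of the family does. One extra coordinate extends this guarantee to all the regularizers above. The proofs rest on a dimension-free perturbation bound for the increments of a matrix square root.
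\end{abstract}

\section{Introduction}

Consider the regularized stochastic problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\Omega}\ F(\theta):=f(\theta)+\cR(\theta),\qquad f(\theta)=\E_\xi[f(\theta;\xi)],
\end{equation}
where $\Omega\subset\R^p$. The \textsc{ProxGen} framework of Yun, Lozano and Yang \cite{yun} treats \eqref{eq:problem} by taking the proximal step of $\cR$ in the metric of a preconditioner $C_t$. The regularizer and the preconditioner are chosen independently. The first instance listed there is full-matrix \textsc{AdaGrad} \cite{duchi}, with $C_t=(\sum_{j\le t}g_jg_j^\T)^{1/2}$ formed from stochastic gradients of $f$.

The two choices interact, however. If the regularizer or the constraint is active at a solution $\theta^*$, the gradients settle around $\mu:=\nabla f(\theta^*)\ne0$, and $C_t$ grows like $\sqrt t$ even without noise. The analysis in \cite{yun} excludes such growth by bounding the effective stepsize from below (its Condition (C-4), which it verifies for a time-averaged form of \textsc{AdaGrad}). We ask: \emph{for which pairs of a regularizer and a preconditioner does this growth slow the method down, and by how much?}

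When $\mu=0$, the convex theory is well developed. Without knowing the smoothness or the noise level $\sigma$, \textsc{AdaGrad} attains the rate $1/T+\sigma/\sqrt T$ on smooth losses \cite{levy}, and the noiseless rate $T^{-(1+\nu)/2}$ when the gradient is $\nu$-H\"older \cite{orabona}. These results extend to structured matrix preconditioners \cite{xie,kovalev}.

When $\mu\ne0$, the classical regret bound \cite{duchi} gives only $1/\sqrt T$. Bojovic, Salzo and Pontil \cite{bojovic} recently showed that the loss of adaptivity is real, using a one-dimensional problem with a linear regularizer. The positive results known to us change what the method accumulates, to gradient differences \cite{kavis,rodomanov,diff}, iterate movement \cite{ene} or gradient mappings \cite{wang}. Table~\ref{tab:prior} compares these works with ours.

\begin{table}[t]
\centering\small
\caption{Adaptivity of \textsc{AdaGrad}-type methods to smoothness on convex problems.}
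\label{tab:prior}
\begin{tabular}{lccl}
\toprule
Work & Original accumulator & Allows $\mu\ne0$ & Conclusion\\
\midrule
\cite{duchi} & yes & yes & rate $1/\sqrt T$\\
\cite{levy,orabona,xie,kovalev} & yes & no & adapts\\
\cite{kavis,rodomanov,diff,ene,wang} & no & yes & adapts\\
\cite{bojovic} & yes & yes & fails on a one-dimensional example\\
\midrule
This paper & yes & yes & upper and lower bounds for every pair\\
\bottomrule
\end{tabular}
\end{table}

We answer the question for the original method on convex problems. Our contributions are the following.
\begin{itemize}[leftmargin=5mm]
\item We define a \emph{cost} $W_T$ of a regularizer for a preconditioner. The worst-case cumulative error on smooth losses lies between constant multiples of $W_T$ and $W_T\log T$, up to an additive constant.
\item We prove that full-matrix \textsc{AdaGrad} has the rate $T^{-(1+\nu)/2}+\sigma/\sqrt T$ on every compact convex set, whatever $\mu$ is. Every other preconditioner in the family has the rate $1/\sqrt T$ on some set, even for noiseless quadratic losses.
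\item For arbitrary linear losses, we bound the regret of full-matrix \textsc{AdaGrad} in terms of the \emph{covariance} of the gradients. The bound of \cite{duchi} uses their uncentered second moment.
\end{itemize}

\section{A Unified Framework for Proximal \textsc{AdaGrad}}

Let $\cG$ be a finite group of orthogonal $p\times p$ matrices, let $\cA$ be the algebra of matrices commuting with $\cG$, and put
\[
\Pi(A)=\frac1{|\cG|}\sum_{U\in\cG}UAU^\T .
\]
This is the orthogonal projection onto $\cA$ for the trace inner product. It preserves the semidefinite order, and $\Pi(BAB')=B\Pi(A)B'$ for $B,B'\in\cA$. Write $\|x\|_A^2=x^\T Ax$. Given $\alpha,\delta>0$ and $\theta_1\in\Omega$, we study \textsc{ProxGen} without momentum:
\begin{equation}\label{eq:alg}
C_t=\Big(\sum_{j\le t}\Pi(g_jg_j^\T)\Big)^{1/2},\qquad
\theta_{t+1}=\argmin_{\theta\in\Omega}\Big\{\ip{g_t}{\theta}+\cR(\theta)+\frac1{2\alpha}\|\theta-\theta_t\|^2_{C_t+\delta I}\Big\}.
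\end{equation}
The description of preconditioners by a matrix class follows \cite{gupta,xie}. As in \cite{xie}, each structure comes with a pair of norms,
\[
\|x\|_\cG=\lambda_{\max}\big(\Pi(xx^\T)\big)^{1/2},\qquad \|x\|_*=\tr\big(\Pi(xx^\T)^{1/2}\big).
\]

\paragraph{Existing Examples.} The usual variants are obtained as follows.
\begin{itemize}[leftmargin=7mm]
\item The trivial group gives \emph{full-matrix} \textsc{AdaGrad}. Both norms are Euclidean.
\item Sign changes of coordinates give \emph{diagonal} \textsc{AdaGrad}, with $\|x\|_\cG=\|x\|_\infty$. Sign changes of whole blocks give the block-diagonal version.
\item Signed permutations give \emph{scalar} \textsc{AdaGrad} (\textsc{AdaGrad}-Norm), with $\|x\|_\cG=\|x\|_2/\sqrt p$.
\item Signed permutations of the columns of a weight matrix give \emph{one-sided Shampoo}. Here $\|x\|_\cG$ is a multiple of the spectral norm.
\end{itemize}

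\subsection{The Cost of a Regularizer}

Fix a solution $\theta^*$, and let $\mu=\nabla f(\theta^*)$ and $P=\Pi(\mu\mu^\T)^{1/2}$. If every gradient were equal to $\mu$, we would have $C_t=\sqrt t\,P$. For $\theta\in\Omega$ define
\begin{equation}\label{eq:wb}
w(\theta)=\frac1\alpha\|\theta-\theta^*\|_P^2,\qquad
b(\theta)=\cR(\theta)-\cR(\theta^*)+\ip{\mu}{\theta-\theta^*}.
\end{equation}
Thus $w$ measures distance in the directions that the preconditioner slows down, and $b$ is a Bregman divergence of the regularizer. For a convex problem, $\theta^*$ is optimal exactly when $b\ge0$ on $\Omega$.

\begin{definition}[Cost]
With the convention $w^2/0=\infty$, let
\[
W_T=\sup_{\theta\in\Omega}\ \min\Big\{\sqrt T\,w(\theta),\ \frac{w(\theta)^2}{b(\theta)}\Big\}.
\]
\end{definition}

The cost depends on the loss only through $(\theta^*,\mu)$. It is bounded in $T$ exactly when $b$ dominates a positive multiple of $\|\theta-\theta^*\|_P^4$. We call this property \emph{quartic growth}.

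\section{Convergence Analysis}

We use the following conditions.
\begin{enumerate}[label=\textbf{(C-\arabic*)},ref=(C-\arabic*),leftmargin=13mm]
\item\label{c:dom} (Domain) The set $\Omega$ is compact and convex, with $\|\theta-\theta'\|_\cG\le D$ for all $\theta,\theta'\in\Omega$, where $D>0$. The regularizer $\cR$ is convex and continuous on $\Omega$.
\item\label{c:smooth} (H\"older smoothness) The loss $f$ is convex and differentiable on $\R^p$. For some $\nu\in(0,1]$, $L>0$ and positive definite $B\in\cA$ with $\tr B=1$,
\[
\|\nabla f(x)-\nabla f(y)\|_{B^{-1}}\le L\|x-y\|_B^\nu\qquad(x,y\in\R^p).
\]
\item\label{c:noise} (Noise) Given the past, $g_t$ has mean $\nabla f(\theta_t)$, and $\E\|g_t-\nabla f(\theta_t)\|_{B^{-1}}^2\le\sigma^2$.
\end{enumerate}
The method does not know $\nu$, $L$, $B$ or $\sigma$. If the Euclidean versions of these conditions hold with constants $L_2$ and $\sigma_2$, one may take $B=I/p$, $L=p^{(1+\nu)/2}L_2$ and $\sigma=\sqrt p\,\sigma_2$.

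Our criterion is the cumulative error
\[
\cE_T=\sum_{t=1}^T\E\big[F(\theta_t)-F(\theta^*)\big].
\]
By convexity, the average $\bar\theta_T$ of $\theta_1,\dots,\theta_T$ has expected error at most $\cE_T/T$. Put $\bar D=\alpha+D^2/\alpha$.

\begin{theorem}[Upper bound]\label{thm:upper}
Under \ref{c:dom}--\ref{c:noise}, the iterates \eqref{eq:alg} satisfy
\[
\cE_T\le c\,L\bar D^{1+\nu}T^{(1-\nu)/2}+70\,\sigma\bar D\sqrt T+2b(\theta_1)+\frac\delta\alpha\|\theta_1-\theta^*\|_2^2+2\Psi_T ,
\]
where $c$ is an absolute constant and
\[
\Psi_T:=\sum_{t=1}^T\sup_{\theta\in\Omega}\Big\{\frac{w(\theta)}{\sqrt t}-\frac{b(\theta)}2\Big\}\ \le\ (1+\log T)\,W_T .
\]
If, for some $\kappa\ge0$,
\begin{equation}\label{eq:quad}
\|\theta-\theta^*\|_P^2\le\kappa\,b(\theta)\qquad\text{for all }\theta\in\Omega,
\end{equation}
then $\Psi_T\le4\kappa D^2\|\mu\|_*/\alpha^2$ for every $T$.
\end{theorem}

The first two terms have the form familiar from the case $\mu=0$. The next theorem shows that the last term is needed, for each individual regularizer and preconditioner.

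\begin{theorem}[Lower bound]\label{thm:lower}
Assume \ref{c:dom}. Let $\theta^*\in\Omega$ and $\mu\ne0$ be such that $b\ge0$ on $\Omega$. For a positive integer $\tau\ge(D/\alpha)^2$, run \eqref{eq:alg} with exact gradients of
\[
f_\tau(\theta)=\ip\mu\theta+\frac{w(\theta)}{64\sqrt\tau}.
\]
This quadratic has $\nabla f_\tau(\theta^*)=\mu$ and satisfies \ref{c:smooth} with $\nu=1$ and $L=\|\mu\|_*/(16\alpha\sqrt\tau)$.
\begin{enumerate}[label=(\roman*)]
\item If $b(\theta_1)\le w(\theta_1)/(64\sqrt\tau)$, then every convex combination $\theta$ of $\theta_1,\dots,\theta_\tau$ has
\[
F(\theta)-F(\theta^*)\ge\frac{w(\theta_1)}{256\sqrt\tau}.
\]
\item If $W_T\ge2^8(1+D/\alpha)D^2\|\mu\|_*/\alpha$, then $\cE_T\ge2^{-16}W_T$ for some such $\tau\le T$ and some $\theta_1\in\Omega$.
\end{enumerate}
\end{theorem}

Combining the two theorems gives the following characterization.

\begin{corollary}[Quartic criterion]\label{cor:criterion}
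Fix $\Omega,\cR,\cG,\alpha,\delta,\theta^*,\mu$ as in Theorem~\ref{thm:lower}, and fix $L\ge\|\mu\|_*/(16\alpha)$. Let $\cE_T^{\max}$ be the supremum of $\cE_T$ over all starting points and all noiseless losses that have $\nabla f(\theta^*)=\mu$ and satisfy \ref{c:smooth} with $\nu=1$ and this $L$. There is a constant $c_0$, independent of $T$, such that
\[
2^{-16}W_T-c_0\ \le\ \cE_T^{\max}\ \le\ 2(1+\log T)W_T+c_0 .
\]
In particular, quartic growth is necessary for $\cE_T^{\max}=O(1)$ and sufficient for $\cE_T^{\max}=O(\log T)$.
\end{corollary}

For the full matrix, $P=\mu\mu^\T/\|\mu\|_2$ slows down only the direction of $\mu$. Under a constraint, a feasible displacement with a component along $\mu$ raises the objective at first order. This is why the next result needs no assumption on the shape of $\Omega$.

\begin{corollary}[The full matrix adapts on every set]\label{cor:full}
\leavevmode
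\begin{enumerate}[label=(\roman*)]
\item Assume \ref{c:dom}--\ref{c:noise} with $\cG=\{I\}$ and $\cR=0$, and take $\alpha=D$. Then
\[
\E F(\bar\theta_T)-F(\theta^*)\le\frac{4cLD^{1+\nu}}{T^{(1+\nu)/2}}+\frac{140\,\sigma D}{\sqrt T}+\frac{(10\|\mu\|_2+\delta)D}{T}.
\]
\item If $\cG\not\subset\{I,-I\}$, there is a compact convex set on which, for $\cR=0$ and any fixed $\alpha,\delta$, the worst-case error over noiseless convex quadratics with bounded coefficients is at least a positive multiple of $T^{-1/2}$ for all large $T$. This holds for the best iterate and for every weighted average.
\item Assume \ref{c:dom}--\ref{c:noise} with $\cG=\{I\}$ and a general $\cR$. Normalize $\min_\Omega\cR=0$ and let $M=\max_\Omega\cR$. Run full-matrix \textsc{AdaGrad} with $\alpha=\sqrt2D$ on
\[
\min\big\{f(\theta)+My/D\ :\ \theta\in\Omega,\ 0\le y\le D,\ \cR(\theta)\le My/D\big\}.
\]
Then $\bar\theta_T$ satisfies the bound in (i) for $F=f+\cR$, up to an absolute factor and an additional term $O(M/T)$.
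\end{enumerate}
\end{corollary}

The argument also has a form that needs neither smoothness nor randomness.

\begin{corollary}[Covariance regret]\label{cor:regret}
Assume \ref{c:dom} with $\cG=\{I\}$ and $\cR=0$, and take $\alpha=D$. For arbitrary vectors $g_1,\dots,g_T$, let $\bar g$ be their mean and $Q=\sum_t(g_t-\bar g)(g_t-\bar g)^\T$. Then
\[
\max_{\theta\in\Omega}\sum_{t=1}^T\ip{g_t}{\theta_t-\theta}\le D\Big(140\tr(Q^{1/2})+2\sqrt{(1+\log T)\tr Q}+4\|\bar g\|_2+\delta\Big).
\]
\end{corollary}

\paragraph{Remarks.} We relate these statements to earlier work.
\begin{itemize}[leftmargin=5mm]
\item (On the counterexample of \cite{bojovic}) For a linear regularizer and an interior solution, $b$ vanishes identically and $W_T$ has its largest possible order, $\sqrt T$. The mechanism in Theorem~\ref{thm:lower} is the one identified in \cite{bojovic}. Their example uses a single loss, while our quadratic depends on the horizon and is available for every regularizer and preconditioner.
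\item (On the classical regret bound) The bound in \cite{duchi} has order $D\tr\big((Q+T\bar g\bar g^\T)^{1/2}\big)$, which is at least $D\|\bar g\|_2\sqrt T$. Corollary~\ref{cor:regret} removes this contribution of the mean for the same algorithm. Hazan and Kale \cite{hazan} obtained regret of order $\sqrt{\tr Q}$ with a different algorithm, and we borrow their use of running means.
\item (On modified methods) Scalar methods with modified accumulators, such as \cite{rodomanov}, have Euclidean constants and cheaper steps. We do not improve their oracle complexity. Our results determine when a modification is needed.
\item (On curvature) Curved sets are known to speed up follow-the-leader and Frank--Wolfe methods \cite{huang,kerdreux}. Bounding a squared linear loss by the loss itself, as in Corollary~\ref{cor:full}, underlies the fast rates of MetaGrad \cite{metagrad}.
\item (On the proof) The term to control is $\sum_t\|\theta_t-\theta^*\|^2_{C_t-C_{t-1}}$. A comparison of $C_t$ with $\sqrt tP$ says little about its increments, and the matrix absolute value has no dimension-free Lipschitz constant in the nuclear norm \cite{davies}. Lemma~\ref{lem:increments} compares all the increments at once, at the price of a factor two. It is the main new tool.
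\end{itemize}

\section{Worked Examples}\label{sec:examples}

Table~\ref{tab:rates} evaluates the bounds for common regularizers. The derivations are in Appendix~\ref{app:examples}.

\begin{table}[ht]
\centering
\caption{Worst-case order of $\cE_T/T$ for noiseless smooth convex losses. Here $p\ge2$, $\alpha$ and $\delta$ are fixed, and $L$ and $\|\mu\|_2$ are bounded by a sufficiently large constant.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
Constraint or penalty & Scalar & Diagonal & Full matrix\\
\midrule
$\ell_1$ ball & $T^{-1/2}$ & $T^{-1/2}$ & $T^{-1}$\\
$\ell_q$ ball, $2\le q<4$ & $T^{-1}$ & $T^{-1}$ & $T^{-1}$\\
$\ell_q$ ball, $4<q<\infty$ & $T^{-q/(2q-4)}$ & $T^{-1}$ & $T^{-1}$\\
$\ell_\infty$ ball & $T^{-1/2}$ & $T^{-1}$ & $T^{-1}$\\
$\ell_1$ penalty, $0\in\operatorname{int}\Omega$ & $T^{-1/2}$ & $T^{-1/2}$ & $T^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Sparse Models.} The penalized and constrained forms of $\ell_1$ regularization behave differently. The penalty is slow for every preconditioner in the family. The constraint is fast for the full matrix, and so is the lifted penalty of Corollary~\ref{cor:full}(iii).

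\paragraph{Norm Constraints.} Every preconditioner satisfies \eqref{eq:quad} on the balls of its own norm $\|\cdot\|_\cG$. For example, one-sided Shampoo keeps its adaptivity under an active spectral-norm constraint. A mismatch can produce intermediate rates: scalar \textsc{AdaGrad} on $\ell_q$ balls realizes every exponent between $1/2$ and $1$.

\section{Conclusion}

We characterized how much proximal \textsc{AdaGrad} loses by building its preconditioner from a gradient that does not vanish. The loss is set by the growth of the regularizer in one seminorm, and the full matrix is the only structure in the family for which it stays bounded on all compact convex constraint sets. The general characterization leaves a logarithmic gap, which is absent from every entry of Table~\ref{tab:rates}. Our analysis does not cover momentum, exponential moving averages, unbounded domains or the non-convex regularizers of \cite{yun}.

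\begin{thebibliography}{99}\small
\bibitem{yun} J.~Yun, A.~C.~Lozano and E.~Yang. A general family of stochastic proximal gradient methods for deep learning. arXiv:2007.07484, 2020.
\bibitem{duchi} J.~Duchi, E.~Hazan and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
\bibitem{levy} K.~Y.~Levy, A.~Yurtsever and V.~Cevher. Online adaptive methods, universality and acceleration. \emph{NeurIPS}, 2018.
\bibitem{orabona} F.~Orabona. Normalized gradients for all. arXiv:2308.05621, 2023.
\bibitem{xie} S.~Xie, T.~Wang, S.~Reddi, S.~Kumar and Z.~Li. Structured preconditioners in adaptive optimization: a unified analysis. \emph{ICML}, 2025.
\bibitem{kovalev} D.~Kovalev. SGD with adaptive preconditioning: unified analysis and momentum acceleration. Preprint, 2025.
\bibitem{bojovic} M.~Bojovic, S.~Salzo and M.~Pontil. AdaGrad does not adapt to H\"older-smoothness for composite objectives. arXiv:2606.29893, 2026.
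\bibitem{kavis} A.~Kavis, K.~Y.~Levy, F.~Bach and V.~Cevher. UniXGrad: a universal, adaptive algorithm with optimal guarantees for constrained optimization. \emph{NeurIPS}, 2019.
\bibitem{rodomanov} A.~Rodomanov, X.~Jiang and S.~Stich. Universality of AdaGrad stepsizes for stochastic optimization: inexact oracle, acceleration and variance reduction. \emph{NeurIPS}, 2024.
\bibitem{diff} M.~Bojovic, S.~Salzo and M.~Pontil. AdaGrad-Diff: a corrected version of the adaptive gradient algorithm for composite optimization. arXiv:2602.13112, 2026.
\bibitem{ene} A.~Ene, H.~L.~Nguyen and A.~Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. \emph{AAAI}, 2021.
\bibitem{wang} Z.~Wang and A.~Yurtsever. Universal adaptive proximal gradient methods via gradient mapping accumulation. arXiv:2605.05944, 2026.
\bibitem{gupta} V.~Gupta, T.~Koren and Y.~Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.
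\bibitem{hazan} E.~Hazan and S.~Kale. Extracting certainty from uncertainty: regret bounded by variation in costs. \emph{Machine Learning}, 80, 2010.
\bibitem{huang} R.~Huang, T.~Lattimore, A.~Gy\"orgy and C.~Szepesv\'ari. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. \emph{JMLR}, 18, 2017.
\bibitem{kerdreux} T.~Kerdreux, A.~d'Aspremont and S.~Pokutta. Projection-free optimization on uniformly convex sets. \emph{AISTATS}, 2021.
\bibitem{metagrad} T.~van Erven and W.~M.~Koolen. MetaGrad: multiple learning rates in online learning. \emph{NeurIPS}, 2016.
\bibitem{davies} E.~B.~Davies. Lipschitz continuity of functions of operators in the Schatten classes. \emph{J. London Math. Soc.}, 37, 1988.
\end{thebibliography}

\appendix
\section*{Supplementary Materials}

We record some elementary facts. Let $X(x)$ be the matrix with columns $|\cG|^{-1/2}Ux$, $U\in\cG$. Then $X(x)X(x)^\T=\Pi(xx^\T)$ and $\tr(X(x)^\T X(y))=\ip xy$. Hence $\|x\|_\cG$ and $\|x\|_*$ are the operator and nuclear norms of $X(x)$, and $\ip xy\le\|x\|_*\|y\|_\cG$. For $Y\succeq0$,
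\begin{equation}\label{eq:trace}
\|z\|^2_{\Pi(Y)}=\tr\big(Y\,\Pi(zz^\T)\big)\le\|z\|_\cG^2\tr Y.
\end{equation}
Square roots and pseudoinverses of positive semidefinite elements of $\cA$ lie in $\cA$. In particular $C_t,P\in\cA$, and \eqref{eq:trace} gives
\begin{equation}\label{eq:wmax}
w(\theta)\le D^2\|\mu\|_*/\alpha\qquad(\theta\in\Omega).
\end{equation}
Since $\mu\mu^\T\preceq|\cG|P^2$, the vector $\mu$ lies in the range of $P$. We also use that the matrix square root preserves the semidefinite order.

Write $H_t=C_t+\delta I$, $C_0=0$ and $d_t=\theta_t-\theta_{t+1}$. The optimality condition of \eqref{eq:alg} gives the usual three-point inequality: for all $\theta\in\Omega$,
\begin{equation}\label{eq:three}
\ip{g_t}{\theta_{t+1}-\theta}+\cR(\theta_{t+1})-\cR(\theta)\le\frac{\|\theta_t-\theta\|_{H_t}^2-\|\theta_{t+1}-\theta\|_{H_t}^2-\|d_t\|_{H_t}^2}{2\alpha}.
\end{equation}

\section{Derivations for the Examples}\label{app:examples}

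Upper bounds come from Theorem~\ref{thm:upper}. By \eqref{eq:wmax} we always have $\Psi_T=O(\sqrt T)$, so no rate is worse than $T^{-1/2}$. No rate is better than $T^{-1}$, since $\cE_T$ includes the initial error. The other lower bounds come from Theorem~\ref{thm:lower}(i) with $\tau=T$. The full-matrix entries for constraints follow from Corollary~\ref{cor:full}(i). The case $\mu=0$ has $\Psi_T=0$, so assume $\mu\ne0$.

\paragraph{Flat directions.} If some $\theta_1\in\Omega$ has $b(\theta_1)=0<w(\theta_1)$, the rate is $T^{-1/2}$. This happens in the following cases.
\begin{itemize}[leftmargin=7mm]
\item On the unit $\ell_1$ ball with a scalar or diagonal preconditioner, take $\theta^*=e_1$, $\mu=-e_1-e_2$ and $\theta_1=e_2$.
\item On the unit $\ell_\infty$ ball with a scalar preconditioner, take $\theta^*=e_1$, $\mu=-e_1$ and $\theta_1=e_1+e_2$.
\item For $\cR=\lambda\|\cdot\|_1$ and any $\cG$, take $0\ne\theta^*\in\Omega$, $\mu=-\lambda\operatorname{sign}(\theta^*)$ and $\theta_1=0$. Then $b\ge0$ and $b(0)=0$. Also $P\theta^*\ne0$, because $\ip\mu{\theta^*}\ne0$ and $\mu$ is in the range of $P$.
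\end{itemize}

\paragraph{Balls of $\|\cdot\|_\cG$.} Let $\cR=0$ and $\Omega=\{\|\theta\|_\cG\le r\}$, and put $v=P^+\mu$. Then $\Pi(vv^\T)=P^+P^2P^+$ is the projector onto the range of $P$. Thus $\|v\|_\cG=1$ and $\ip\mu v=\|v\|_P^2=\tr P$. The minimum of $\ip\mu\cdot$ on $\Omega$ is therefore $-r\tr P$, and $b(\theta)=\ip\mu\theta+r\tr P$. By \eqref{eq:trace},
\[
\|\theta+rv\|_P^2=\|\theta\|_P^2+2r\ip\mu\theta+r^2\tr P\le2r\,b(\theta).
\]
Taking $\theta=\theta^*$ shows that $P(\theta^*+rv)=0$. Hence \eqref{eq:quad} holds with $\kappa=2r$. This includes the diagonal preconditioner on the $\ell_\infty$ ball.

\paragraph{Unit $\ell_q$ ball, diagonal preconditioner.} Let $2\le q<\infty$. Optimality gives $\|\theta^*\|_q=1$ and $\mu_j=-m\operatorname{sign}(\theta_j^*)|\theta_j^*|^{q-1}$ for some $m>0$. Let $\Delta(y,x)$ be the Bregman divergence of $|\cdot|^q$. The ratio $\Delta(y,1)/(y-1)^2$ extends to a positive continuous function on $\R$ that stays away from zero at infinity. By homogeneity, $\Delta(y,x)\ge c_q|x|^{q-2}(y-x)^2$ with $c_q>0$. Using $\|\theta\|_q\le1$ and $|\theta_j^*|\le1$, we get
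\[
b(\theta)\ge\frac mq\sum_j\Delta(\theta_j,\theta_j^*)\ge\frac{c_q}q\sum_j|\mu_j|(\theta_j-\theta_j^*)^2 .
\]
This is \eqref{eq:quad} with $\kappa=q/c_q$.

\paragraph{Unit $\ell_q$ ball, scalar preconditioner.} Here $P=\|\mu\|_2I/\sqrt p$. Let $2\le q<\infty$, let $q'$ be the conjugate exponent, and put $z=\theta-\theta^*$. Clarkson's inequality gives $\|(\theta+\theta^*)/2\|_q^q\le1-\|z/2\|_q^q$. Therefore
\[
\frac{b(\theta)}{2\|\mu\|_{q'}}\ge1-\Big\|\frac{\theta+\theta^*}2\Big\|_q\ge\frac1q\Big\|\frac z2\Big\|_q^q .
\]
For $q=2$ this implies \eqref{eq:quad}. For $q>2$, maximizing over $\|z\|_2$ shows that the $t$-th term of $\Psi_T$ is $O(t^{-q/(2q-4)})$. The sum is bounded for $q<4$, and is $O(T^{1-q/(2q-4)})$ for $q>4$.

For the lower bound with $q>4$ and $T$ large, take $\theta^*=e_1$, $\mu=-e_1$ and $\theta_1=(1-s^q)^{1/q}e_1+se_2$, where $s^{q-2}=1/(64\alpha\sqrt{pT})$. Then $b(\theta_1)\le s^q$ and $w(\theta_1)\ge s^2/(\alpha\sqrt p)$. Theorem~\ref{thm:lower}(i) applies and gives an error of order at least $s^2/\sqrt T\asymp T^{-q/(2q-4)}$.

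\section{Increments of the Matrix Square Root}

\begin{lemma}\label{lem:increments}
Let $A,A'\in\R^{p\times n}$ have columns $x_j,x'_j$. For $0\le j\le n$ put
\[
S_j=\Big(\sum_{i\le j}x_ix_i^\T\Big)^{1/2},\qquad S'_j=\Big(\sum_{i\le j}x'_i{x'_i}^\T\Big)^{1/2}.
\]
There are matrices $Y_j\succeq0$ such that
\[
S_j-S_{j-1}\preceq2(S'_j-S'_{j-1})+Y_j\quad(1\le j\le n),\qquad\sum_{j=1}^n\tr Y_j\le68\,\|A-A'\|_{\mathrm{nuc}} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an integral formula.} For $s>0$ let
\[
Z=\begin{pmatrix}A/s\\ I_n\end{pmatrix},\qquad Z'=\begin{pmatrix}A'/s\\ I_n\end{pmatrix}.
\]
Apply Gram--Schmidt to the columns of $Z$, and write the $j$-th residual as $r_ju_j$ with $r_j>0$ and $\|u_j\|_2=1$. Let $k_j\in\R^p$ consist of the first $p$ entries of $u_j$. Define $r_j',u_j',k_j'$ from $Z'$ in the same way. All of these depend on $s$.

The upper left block of the orthogonal projector onto the span of the first $j$ columns of $Z$ is
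\[
\sum_{i\le j}k_ik_i^\T=A_j(A_j^\T A_j+s^2I)^{-1}A_j^\T=S_j^2(S_j^2+s^2I)^{-1},
\]
where $A_j$ consists of the first $j$ columns of $A$. Since $x=\frac2\pi\int_0^\infty\frac{x^2}{x^2+s^2}\,ds$ for $x\ge0$, we obtain
\[
S_j-S_{j-1}=\frac2\pi\int_0^\infty k_jk_j^\T\,ds,
\]
and likewise for $S'_j$. The inequality $kk^\T\preceq2k'k'^\T+2(k-k')(k-k')^\T$ gives the first assertion with
\[
Y_j=\frac4\pi\int_0^\infty(k_j-k'_j)(k_j-k'_j)^\T\,ds .
\]
It remains to bound $\sum_j\|u_j-u_j'\|_2^2$ for fixed $s$.

\emph{Step 2: reduction to determinants.} Put $E=Z-Z'$, $N=Z^\T Z$, $N'=Z'^\T Z'$ and $J=(N+N'+E^\T E)/2$. Let
\[
h_j=\min\{v^\T Jv:\ v_j=1,\ v_i=0\text{ for }i>j\}.
\]
These are the successive Schur complements of $J$, so $\prod_jh_j=\det J$. In the same way, $\prod_jr_j^2=\det N$ and $\prod_j(r_j')^2=\det N'$.

Let $v$ attain $h_j$. The vector $Zv-r_ju_j$ lies in the span of the first $j-1$ columns of $Z$. Hence $\|Zv-r_ju_j\|_2^2=\|Zv\|_2^2-r_j^2$, and similarly for $Z'$. Writing
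\[
r_ju_j-r'_ju'_j=(r_ju_j-Zv)+Ev+(Z'v-r'_ju'_j),
\]
we find
\[
r_jr_j'\|u_j-u'_j\|_2^2\le\|r_ju_j-r'_ju'_j\|_2^2\le3\big(2h_j-r_j^2-(r'_j)^2\big)\le6(h_j-r_jr'_j).
\]
Thus $\chi_j:=h_j/(r_jr_j')\ge1$, and
\[
\|u_j-u_j'\|_2^2\le\min\{4,\,6(\chi_j-1)\}\le8\log\chi_j .
\]
The last inequality follows from concavity of the logarithm and $8\log(5/3)>4$. Summing gives
\begin{equation}\label{eq:det}
\sum_j\|u_j-u'_j\|_2^2\le8\log\frac{\det J}{\sqrt{\det N\det N'}} .
\end{equation}

\emph{Step 3: the determinants.} Let $\beta_1\ge\dots\ge\beta_n$ be the singular values of $A-A'$, padded with zeros if necessary. Those of $E$ are $\beta_i/s$. Put $\Lambda=\prod_i(1+\beta_i^2/(2s^2))$ and $\bar N=(N+N')/2$. Since $\bar N\succeq I$,
\[
\det J/\det\bar N=\det\big(I+\tfrac12E\bar N^{-1}E^\T\big)\le\Lambda .
\]
Next let $\zeta_1\ge\dots\ge\zeta_n>0$ be the singular values of $Z(N')^{-1/2}$. Then
\[
\frac{\det\bar N}{\sqrt{\det N\det N'}}=\prod_i\frac{\zeta_i+\zeta_i^{-1}}2 .
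\]
We have $Z(N')^{-1/2}=Z'(N')^{-1/2}+E(N')^{-1/2}$. The first summand is an isometry and $N'\succeq I$, so Weyl's inequality gives $\zeta_i\le1+\beta_i/s$. The numbers $\zeta_i^{-1}$ are the singular values of $Z'N^{-1/2}$, so by symmetry the $i$-th largest of them is also at most $1+\beta_i/s$. For $1\le\zeta\le1+\beta/s$,
\[
\frac{\zeta+\zeta^{-1}}2=1+\frac{(\zeta-1)^2}{2\zeta}\le1+\frac{\beta^2}{2s^2}.
\]
The factors with $\zeta_i\ge1$ therefore have product at most $\Lambda$, and so do those with $\zeta_i<1$. The right side of \eqref{eq:det} is thus at most $24\log\Lambda$.

Finally, $\int_0^\infty\log(1+x^2/s^2)\,ds=\pi x$ for $x\ge0$. Hence
\[
\sum_j\tr Y_j\le\frac4\pi\cdot24\sum_i\frac{\pi\beta_i}{\sqrt2}\le68\sum_i\beta_i .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

We first prove a pathwise bound, in which $\mu$ need not be a gradient.

\begin{lemma}\label{lem:path}
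Assume \ref{c:dom} and run \eqref{eq:alg} with arbitrary vectors $g_t$. Let $\theta^*\in\Omega$ and $\mu\in\R^p$ be such that $b\ge0$ on $\Omega$. Put $z_t=\theta_t-\theta^*$, $\varepsilon_t=g_t-\mu$ and
\[
V_T=\tr\Big[\Big(\sum_{t\le T}\Pi(\varepsilon_t\varepsilon_t^\T)\Big)^{1/2}\Big]=\big\|[X(\varepsilon_1)\ \cdots\ X(\varepsilon_T)]\big\|_{\mathrm{nuc}} .
\]
Then
\[
\sum_{t=1}^T\big(b(\theta_t)+\ip{\varepsilon_t}{z_t}\big)\le b(\theta_1)+\frac{\delta\|z_1\|_2^2}{2\alpha}+\sum_{t=1}^T\frac{w(\theta_t)}{\sqrt t}+35\bar DV_T .
\]
\end{lemma}

\begin{proof}
For $\theta=\theta^*$, the left side of \eqref{eq:three} equals $b(\theta_{t+1})+\ip{\varepsilon_t}{z_t}-\ip{\varepsilon_t}{d_t}$. Summing and using $b(\theta_{T+1})\ge0$ gives
\[
\sum_t\big(b(\theta_t)+\ip{\varepsilon_t}{z_t}\big)\le b(\theta_1)+\frac{\delta\|z_1\|_2^2}{2\alpha}+\Sigma_1+\Sigma_2,
\]
where
\[
\Sigma_1=\frac1{2\alpha}\sum_t\|z_t\|^2_{C_t-C_{t-1}},\qquad\Sigma_2=\sum_t\Big(\ip{\varepsilon_t}{d_t}-\frac{\|d_t\|^2_{H_t}}{2\alpha}\Big).
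\]

\emph{The sum $\Sigma_1$.} Apply Lemma~\ref{lem:increments} to $A=[X(g_1)\cdots X(g_T)]$ and $A'=[X(\mu)\cdots X(\mu)]$. Add the $|\cG|$ inequalities belonging to time $t$, and apply $\Pi$. This gives
\[
C_t-C_{t-1}\preceq2\big(\sqrt t-\sqrt{t-1}\big)P+\Pi(\tilde Y_t),\qquad\tilde Y_t\succeq0,\qquad\sum_t\tr\tilde Y_t\le68V_T .
\]
By \eqref{eq:trace} and $\sqrt t-\sqrt{t-1}\le1/\sqrt t$,
\[
\Sigma_1\le\sum_t\frac{w(\theta_t)}{\sqrt t}+\frac{34D^2}\alpha V_T .
\]

\emph{The sum $\Sigma_2$.} Let $\bar g_t$ and $\bar\varepsilon_t$ be the means of the first $t$ terms of the two sequences. Put $\eta_t=g_t-\bar g_t=\varepsilon_t-\bar\varepsilon_t$, so that $\eta_1=0$, and let $\Gamma_t=\sum_{j\le t}\Pi(\eta_j\eta_j^\T)$. The updating formula for a sample covariance reads
\[
\sum_{j\le t}g_jg_j^\T=t\,\bar g_t\bar g_t^\T+\sum_{j=2}^t\frac j{j-1}\eta_j\eta_j^\T ,
\]
and it also holds with $\varepsilon$ in place of $g$. Hence $C_t\succeq\Gamma_t^{1/2}$ and $\tr(\Gamma_T^{1/2})\le V_T$.

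Put $K_t=(\Gamma_t+\delta^2I)^{1/2}\in\cA$. Then $K_t\preceq\Gamma_t^{1/2}+\delta I\preceq H_t$. As in \cite{duchi}, concavity of $Y\mapsto\tr(Y^{1/2})$ gives
\[
\|\eta_t\|_{H_t^{-1}}^2\le\tr\big(K_t^{-1}(K_t^2-K_{t-1}^2)\big)\le2(\tr K_t-\tr K_{t-1}).
\]
By Young's inequality,
\[
\sum_t\Big(\ip{\eta_t}{d_t}-\frac{\|d_t\|_{H_t}^2}{2\alpha}\Big)\le\frac\alpha2\sum_t\|\eta_t\|^2_{H_t^{-1}}\le\alpha(\tr K_T-p\delta)\le\alpha V_T .
\]
The rest of $\Sigma_2$ is
\[
\sum_t\ip{\bar\varepsilon_t}{d_t}=\sum_j\ip{\varepsilon_j}{y_j},\qquad y_j=\sum_{t=j}^T\frac{d_t}t .
\]
Each partial sum $d_j+\dots+d_t=\theta_j-\theta_{t+1}$ has $\cG$-norm at most $D$. Summation by parts therefore gives $\|y_j\|_\cG\le D/j$. Thus $[X(y_1)\cdots X(y_T)]$ has operator norm at most $D(\sum_jj^{-2})^{1/2}\le2D$, and duality gives $\sum_j\ip{\varepsilon_j}{y_j}\le2DV_T$.

Since $2D\le\bar D$, the total coefficient of $V_T$ is $34D^2/\alpha+\alpha+2D\le35\bar D$.
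\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a(\theta)=f(\theta)-f(\theta^*)-\ip\mu{\theta-\theta^*}$. Then $a\ge0$ on $\R^p$, and $F-F(\theta^*)=a+b$ on $\Omega$. Unbiasedness and convexity give $\E\ip{\varepsilon_t}{z_t}\ge\E a(\theta_t)$.

We bound $V_T$ by the usual self-bounding argument \cite{levy,orabona}, applied to $a$. Move from $\theta$ by a $B$-distance $s>0$ in the direction $-B^{-1}\nabla a(\theta)$. By \ref{c:smooth},
\[
0\le a(\theta)-s\|\nabla a(\theta)\|_{B^{-1}}+Ls^{1+\nu}.
\]
Choosing $s^{1+\nu}=a(\theta)/L$, or letting $s\to0$ if $a(\theta)=0$, we obtain
\[
\|\nabla f(\theta)-\mu\|_{B^{-1}}\le2L^{1/(1+\nu)}a(\theta)^{\nu/(1+\nu)} .
\]
Every matrix $Y$ with $p$ rows satisfies $\|Y\|_{\mathrm{nuc}}\le\|B^{1/2}\|_F\|B^{-1/2}Y\|_F$. Since $B\in\cA$ and $\tr B=1$, this gives $V_T\le(\sum_t\|\varepsilon_t\|_{B^{-1}}^2)^{1/2}$. Write $a_{1:T}=\sum_ta(\theta_t)$. By the inequalities of Minkowski and Jensen,
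\[
35\bar DV_T\le K\,a_{1:T}^{\nu/(1+\nu)}+35\bar D\Big(\sum_t\|g_t-\nabla f(\theta_t)\|_{B^{-1}}^2\Big)^{1/2},\qquad K=70\bar D\big(LT^{(1-\nu)/2}\big)^{1/(1+\nu)} .
\]
The last term has expectation at most $35\bar D\sigma\sqrt T$. Distinguishing whether $a_{1:T}$ exceeds $(2K)^{1+\nu}$ shows that the first term is at most $a_{1:T}/2+2K^{1+\nu}$. By the definition of $\Psi_T$,
\[
\sum_t\frac{w(\theta_t)}{\sqrt t}\le\Psi_T+\frac12\sum_tb(\theta_t).
\]
Taking expectations in Lemma~\ref{lem:path} now yields
\[
\cE_T\le\frac{\cE_T}2+b(\theta_1)+\frac{\delta\|z_1\|_2^2}{2\alpha}+\Psi_T+2K^{1+\nu}+35\bar D\sigma\sqrt T .
\]
Since $\Omega$ is compact, $\cE_T$ is finite. The main bound follows with $c=4\cdot70^2$.

It remains to estimate $\Psi_T$. Each $\theta\in\Omega$ satisfies $\sqrt T\,w\le W_T$ or $w^2\le W_Tb$. In the first case, $w/\sqrt t\le W_T/t$ for $t\le T$. In the second,
\[
w/\sqrt t-b/2\le\sqrt{W_Tb/t}-b/2\le W_T/(2t).
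\]
Hence $\Psi_T\le(1+\log T)W_T$.

Under \eqref{eq:quad}, the terms of $\Psi_T$ with $\sqrt t\ge2\kappa/\alpha$ vanish. By \eqref{eq:wmax} and $\sum_{t<x}t^{-1/2}\le2\sqrt x$, the others sum to at most $4\kappa D^2\|\mu\|_*/\alpha^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Put $\ell=1/(32\alpha\sqrt\tau)$, so that $f_\tau$ has Hessian $\ell P$. The matrix $B=(P/\|\mu\|_*+I/p)/2$ lies in $\cA$, has trace one, and satisfies $\ell P\preceq2\ell\|\mu\|_*B$. This proves the smoothness claim. Moreover,
\begin{equation}\label{eq:gap}
F(\theta)-F(\theta^*)=b(\theta)+\frac{w(\theta)}{64\sqrt\tau}\ge0 .
\end{equation}

\paragraph{Part (i).} We have $g_t=\mu+\varepsilon_t$, where $\varepsilon_t=\ell Pz_t$ and $z_t=\theta_t-\theta^*$. Since $\ell D\le1/2$,
\[
\Pi(\varepsilon_t\varepsilon_t^\T)=\ell^2P\,\Pi(z_tz_t^\T)P\preceq P^2/4 .
\]
Applying $\Pi$ to $\mu\mu^\T\preceq2g_tg_t^\T+2\varepsilon_t\varepsilon_t^\T$ gives $\Pi(g_tg_t^\T)\succeq P^2/4$. Hence $H_t\succeq\sqrt tP/2$.

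Now use \eqref{eq:three} with $\theta=\theta_t$. Since $\ell\le1/(2\alpha)$,
\[
F(\theta_t)-F(\theta_{t+1})\ge\frac1\alpha\|d_t\|_{H_t}^2-\frac\ell2\|d_t\|_P^2\ge\frac{\sqrt t}{4\alpha}\|d_t\|_P^2 .
\]
By \eqref{eq:gap} and the hypothesis, the total decrease is at most $w(\theta_1)/(32\sqrt\tau)$. For $t\le\tau$, the Cauchy--Schwarz inequality therefore gives
\[
\|\theta_t-\theta_1\|_P^2\le\Big(\sum_{j\le\tau}\frac{4\alpha}{\sqrt j}\Big)\frac{w(\theta_1)}{32\sqrt\tau}\le\frac14\|\theta_1-\theta^*\|_P^2 .
\]
The same bound holds for every convex combination $\theta$ of these iterates. Thus $w(\theta)\ge w(\theta_1)/4$, and \eqref{eq:gap} proves (i).

\paragraph{Part (ii).} Choose $\theta_1$ with $m\,w(\theta_1)\ge W_T/2$, where $m=\min\{\sqrt T,\,w(\theta_1)/b(\theta_1)\}$. By \eqref{eq:wmax} and the hypothesis, $m\ge2^7(1+D/\alpha)$. Let $\tau=\lfloor(m/64)^2\rfloor$. Then
\[
1\le\tau\le T,\qquad\sqrt\tau\ge\frac m{128}\ge\frac D\alpha,\qquad b(\theta_1)\le\frac{w(\theta_1)}m\le\frac{w(\theta_1)}{64\sqrt\tau}.
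\]
Part (i) applies to each of the first $\tau$ iterates, and the later errors are nonnegative. Hence
\[
\cE_T\ge\frac{\sqrt\tau\,w(\theta_1)}{256}\ge2^{-15}m\,w(\theta_1)\ge2^{-16}W_T .
\]
This completes the proof. \qed

\section{Proofs of Corollaries~\ref{cor:full} and~\ref{cor:regret}}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
(i) We have $0\le b(\theta)=\ip\mu{\theta-\theta^*}\le D\|\mu\|_2$. If $\mu\ne0$, then
\begin{equation}\label{eq:fullquad}
\|\theta-\theta^*\|_P^2=\frac{b(\theta)^2}{\|\mu\|_2}\le D\,b(\theta).
\end{equation}
If $\mu=0$, then $P=0$. In both cases \eqref{eq:quad} holds with $\kappa=D$. Apply Theorem~\ref{thm:upper} with $\bar D=2D$, $\Psi_T\le4D\|\mu\|_2$ and $b(\theta_1)\le D\|\mu\|_2$.

(ii) Take $U\in\cG$ with $U\ne\pm I$, and a vector $\mu\ne0$ that is not an eigenvector of $U$. Let $z\ne0$ be the component of $U\mu$ orthogonal to $\mu$. Then
\[
z^\T P^2z\ge\ip z{U\mu}^2/|\cG|>0,
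\]
so $\|z\|_P>0$. Let $\Omega$ be any compact convex subset of $\{\theta:\ip\mu\theta\ge0\}$ that contains $0$ and $z$, and let $\theta^*=0$. Then $b\ge0$ and $b(z)=0<w(z)$. Theorem~\ref{thm:lower}(i) applies with $\theta_1=z$ and $\tau=T$.

(iii) The lifted feasible set is compact and convex, with diameter at most $\sqrt2D$. The lifted objective is at least $F(\theta)$ on this set, and its minimum is $F(\theta^*)$. Conditions \ref{c:smooth} and \ref{c:noise} hold with the matrix $\frac12\operatorname{diag}(B,1)$ and the constants $2L$ and $\sqrt2\sigma$. The gradient at the lifted solution has norm at most $\|\mu\|_2+M/D$. Now apply (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Take $\mu=\bar g$, and let $\theta^*$ minimize $\ip\mu\cdot$ on $\Omega$. Then $b\ge0$, and $\theta^*$ attains the maximum in the statement. In the notation of Lemma~\ref{lem:path}, put
\[
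R_t=\sum_{j\le t}\ip{g_j}{z_j}=\sum_{j\le t}\big(b(\theta_j)+\ip{\varepsilon_j}{z_j}\big),\qquad R^*=\max_{0\le t\le T}R_t\ge0 .
\]
We have $V_t\le V_T=\tr(Q^{1/2})$, and $w\le b\le D\|\mu\|_2$ by \eqref{eq:fullquad}. Lemma~\ref{lem:path} gives
\[
R_t\le D\|\mu\|_2+\frac{\delta D}2+70D\tr(Q^{1/2})+\sum_{j\le t}\frac{b(\theta_j)}{\sqrt j}.
\]
Let $\gamma_j=\min\{1/2,\,j^{-1/2}\}$. These weights are nonincreasing, and $\sum_j(j^{-1/2}-\gamma_j)\le1$. Summation by parts and the Cauchy--Schwarz inequality yield
\begin{align*}
\sum_{j\le t}\frac{b(\theta_j)}{\sqrt j}&\le D\|\mu\|_2+\sum_{j\le t}\gamma_j(R_j-R_{j-1})-\sum_{j\le t}\gamma_j\ip{\varepsilon_j}{z_j}\\
&\le D\|\mu\|_2+\frac{R^*}2+D\sqrt{(1+\log T)\tr Q}.
\end{align*}
Substitute this into the bound on $R_t$, maximize over $t$, and solve for $R^*$.
\end{proof}

\end{document}
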